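# On the Cost of Residual Control in an Interior Point Method: Sharp Bounds for a Nearly Degenerate Example

Claude

*Autonomous unpublished manuscript*

**Abstract**

Byrd, Liu and Nocedal gave three strategies for decreasing the barrier parameter $\mu$ and the conjugate gradient residual in a primal-dual method. On regular problems their rates do not depend on the exponent $1+\alpha$ of the residual tolerance. We show that near degeneracy this exponent is decisive. We count, up to constant factors, the steps taken on a quartic in two variables with one inactive bound, whose KKT matrix has condition number of order $M\le\infty$. The counts hold while $\mu\ge 1/M$, for a monotone trust region or line search started near the end of the central path and off an axis of symmetry. The linear strategy needs a power of $1/\mu$ steps exactly when $\alpha<1/2$. The first superlinear strategy always needs such a power. The second needs one when $\alpha>1/2$, but takes at most three steps per barrier problem when $\alpha<1/2$.

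*Key words:* interior point method, inexact Newton method, conjugate gradient method, degeneracy, lower bound.

## 1. Introduction

A barrier method that computes its steps by conjugate gradients (CG) must decide how fast to decrease the barrier parameter $\mu$, and how small to make the residual $r$ of the primal-dual Newton equations. Byrd, Liu and Nocedal [4] studied these choices for the trust region method of [3]. Let $F_\mu(z)=0$ be the perturbed KKT system, and let $F=F_0$. The parameter $\mu$ is replaced by $\mu^+$ once

$$\|F_\mu(z)\|\le\theta\mu, \tag{1.1}$$

where $\theta>0$. Three strategies are proposed in [4]:

$$
\begin{array}{lll}
\text{Strategy 1:} & \mu^+=\gamma\mu, & \|r\|\le M_1\mu^{1+\alpha};\\
\text{Strategy 2:} & \mu^+=\mu^{1+\delta}, & \|r\|\le\mu^{1+\alpha};\\
\text{Strategy 3:} & \mu^+=\|F(z)\|^{1+\delta}, & \|r\|\le\|F_{\mu^+}(z)\|^{1+\alpha}.
\end{array}
$$

Here $\gamma,\delta\in(0,1)$ and $M_1,\alpha>0$, with $\alpha>\delta$ in Strategies 2 and 3. Near a solution satisfying linear independence, strict complementarity and second order sufficiency, each strategy solves every barrier problem in one step. The first converges linearly and the other two superlinearly. The effect of degeneracy and ill-conditioning is left in [4] for later study.

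In this paper we measure that effect on the problem

$$\text{minimize}\quad f(x)=\tfrac14(u^2+y^2-1)^2+\tfrac{\omega}{2}y^2\quad\text{subject to}\quad u\ge0, \tag{1.2}$$

where $x=(u,y)$ and $0\le\omega\le1$. For $\omega>0$ the unique solution $(1,0)$ satisfies all the assumptions of [4], and $\|F'(z^*)^{-1}\|$ is of order $M=1/\omega$. The derivatives of $f$ are locally bounded uniformly in $\omega$. The central path, given by $y=0$ and $u^2(u^2-1)=\mu$, does not depend on $\omega$. For $\omega=0$ the solutions form a half circle, away from which $f$ grows quadratically. Second order sufficiency is then the only assumption that fails at $(1,0)$.

**The algorithm.** We start with the slack equal to $u$, and every step preserves this equality. The merit function is therefore $\psi(x)=f(x)-\mu\ln u$. Put $p=u^2+y^2-1$. As in [4], the multiplier $\lambda$ minimizes $\|F_\mu\|$. This gives $\lambda=uw$ with $w=(p+\mu)/(1+u^2)$, and the minimum value is

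$$R_\mu(x)=\left(\frac{(pu^2-\mu)^2}{1+u^2}+(p+\omega)^2y^2\right)^{1/2}. \tag{1.3}$$

The primal-dual model is $g^Td+\frac12d^THd$, where

$$g=\begin{pmatrix}pu-\mu/u\\(p+\omega)y\end{pmatrix},\qquad H=\begin{pmatrix}p+w&0\\0&p+\omega\end{pmatrix}+2xx^T .$$

The residual of a step $d$ is $r=g+Hd$. The scaled trust region norm is $\|d\|_S^2=d^TGd$, with $G=\mathrm{diag}(1+u^{-2},1)$.

The matrix $H$ will always be positive definite, so CG has two iterates. The first is the minimizer $d^C$ of the model along $-G^{-1}g$, and the second is the Newton step $d^N=-H^{-1}g$. The *target* is $d^C$ if the residual of $d^C$ meets the tolerance, and $d^N$ otherwise.

A trial step is accepted if the actual reduction in $\psi$ and the reduction in the model satisfy $\mathrm{ared}\ge\xi\,\mathrm{pred}$, where $0<\xi<1$. We allow either of two safeguards, with constants $0<\beta_1\le\beta_2<1$.

* *Trust region* [3, 10]. The trial step is the target if its scaled norm is at most $\Delta$. Otherwise it is the first point of scaled norm $\Delta$ on the polygonal path $0,d^C,d^N$. After a rejection, $\Delta$ is reset within $[\beta_1\|d\|_S,\beta_2\|d\|_S]$. It is not decreased at any other time.
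* *Line search.* The target is tried first, and a rejected step is multiplied by a factor in $[\beta_1,\beta_2]$.

The test (1.1) is made after each accepted step. All steps will be small while $u$ stays near 1, so the fraction to the boundary rule is never active.

Barrier problem $k\ge1$ has parameter $\mu_k$, starts at $x_{k-1}$, and ends at $x_k=(u_k,y_k)$ after $N_k$ accepted steps. We put $n_k=N_1+\dots+N_k$. In Strategies 1 and 2 the tolerance is *fixed*, meaning that it is constant during each barrier problem. In Strategy 3 it is $R_{\mu_k}(x)^{1+\alpha}$, evaluated at the current iterate.

**Assumptions A.** For some $\gamma\in(0,1)$ and a sufficiently small constant $h>0$:

1. (Starting point) $u_0>0$, $\;0<|y_0|\le h$ and $\sqrt\gamma\,\mu_0\le p(x_0)\le2\mu_0$. The initial radius is at least $\mu_0^{1/3}$.
2. (Barrier parameters) $\mu_k\le\gamma\mu_{k-1}$ and $\mu_{k-1}^2\le h^2\mu_k$.

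The first condition covers a neighborhood of the barrier minimizer for $\mu_0$, with the axis $y=0$ removed. By symmetry we take $y_0>0$. All three strategies satisfy the second condition when $\mu_0$ is small.

Under Assumptions A we obtain the following orders for $n_k$, for large $k$ with $\mu_k\ge\omega$.

| | $\alpha<1/2$ | $\alpha>1/2$ |
|---|---|---|
| Strategy 1 | $\mu_k^{-(1-2\alpha)/3}$ | $\log(1/\mu_k)$ |
| Strategy 2 | at least a power of $1/\mu_k$ | at least a power of $1/\mu_k$ |
| Strategy 3 | $\log\log(1/\mu_k)$ | at least a power of $1/\mu_k$ |

Theorem 4.4 gives the exact exponents for Strategies 2 and 3. Each power in the table means sublinear convergence when $\omega=0$, and at least a power of $M$ steps when $\omega>0$. In Section 5 we consider more general parameter sequences.

**Earlier work.** The theory of [4] was extended by Gould, Orban, Sartenaer and Toint [5], by Armand, Benoist and Dussault [1] for inexact steps, and by Obara, Okuno and Takeda [8]. These analyses assume second order sufficiency. Armand and Tran [2] obtain superlinear convergence under an error bound instead, but they regularize the Newton system. Monteiro and Wright [7] show a loss of superlinear convergence when strict complementarity fails, which it does not here.

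The closest work is that of Rebjock and Boumal [9] on unconstrained problems with non-isolated minimizers. Under the Polyak–Łojasiewicz condition, they prove that trust regions with CG tolerance $\|\nabla f\|^{1+\alpha}$ converge superlinearly for every $\alpha\in(0,1)$. They also show that exact subproblem solutions can leave the neighborhood of a minimizer. The idea that stopping CG early screens out the flat directions comes from their paper. Our example shows that one inactive bound, treated by a barrier, creates a threshold at $\alpha=1/2$, although the iterates stay near the solution and meet no negative curvature. It is classical that monotone Newton methods can be slow in curved valleys; see [6]. Here the issue is whether the CG tolerance forces the method to follow the valley, and how often. We know of no earlier result on these thresholds or counts.

**Notation.** The letters $c,C$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. In Sections 2 and 3 these constants, and the required smallness of $h$, depend only on the parameters of the algorithm. From Section 4 on, the constants and the meaning of "large $k$" may also depend on $x_0$ and $\mu_0$. They never depend on $\omega$. *We consider only barrier problems with $\mu_k\ge\omega$.*

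## 2. Estimates for a Single Step

Assumptions A imply $\mu_k\le h^2$. Let $\rho=\min\{\theta,\gamma^{-1/2}-1\}$. In this section we suppose that $\omega\le\mu\le h^2$ and

$$u>0,\qquad 0<y\le h,\qquad p\ge(1+\rho)\mu,\qquad p^2\le h\mu. \tag{2.1}$$

Then $u=1+O(h)$, $\;0<w\le2p$, and $H$ is positive definite. We describe a step $d$ by the numbers

$$q=p+2x^Td,\qquad \kappa=-d_2/y .$$

At the point $x+d$ we have

$$p^+=q+\|d\|^2,\qquad y^+=(1-\kappa)y. \tag{2.2}$$

The residual has components

$$r_1=qu-\mu/u+(p+w)d_1,\qquad r_2=y\,[\,q+\omega-(p+\omega)\kappa\,].$$

Substituting $ud_1=x^Td+\kappa y^2$ in the first gives

$$\left(u^2+\tfrac12(p+w)\right)q=\mu+(p+w)\left(\tfrac12p-\kappa y^2\right)+ur_1. \tag{2.3}$$

**Lemma 2.1.** *Both $d^C$ and $d^N$ have $q=(1+O(h))\mu$. The step $d^N$ has $\kappa\asymp\mu/p$. The step $d^C$ has*

$$\|d^C\|\asymp p,\qquad\kappa\asymp p,\qquad\|r\|\asymp\mu y. \tag{2.4}$$

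*Every trial step satisfies $d^Tr\le0$ and*

$$(1-Ch)\mu\le q\le p,\qquad 0\le\kappa\le\min\{1-c,\;C\mu/p\}, \tag{2.5}$$

$$\|d\|\le C(|x^Td|+\kappa y)\le C(p+\kappa y). \tag{2.6}$$

**Proof.** For $d^N$ we have $r=0$, so $\kappa=(q+\omega)/(p+\omega)$. Hence $(p+w)\kappa y^2=O(h^2)(|q|+\mu)$. Since $p^2\le h\mu$, equation (2.3) gives $q=(1+O(h))\mu$. It follows that $\kappa\asymp\mu/p$ and $1-\kappa=(p-q)/(p+\omega)\ge c$.

Next let $v=G^{-1}g$. By (2.1), $g_1\asymp v_1\asymp p$ and $g_2=v_2\asymp py$. Thus $g^Tv\asymp v^THv\asymp p^2$, and $d^C=-tv$ with $t\asymp1$. This proves the first two relations in (2.4). The residual of $d^C$ is orthogonal to $v$, so

$$|r_1|\le Cy|r_2|,\qquad r_2=y\,(q+\omega+O(p^2)).$$

Equation (2.3) again gives $q=(1+O(h))\mu$, and therefore $\|r\|\asymp\mu y$.

Every trial step lies in the triangle with vertices $0,d^C,d^N$. The conditions (2.5) and $d^T(g+Hd)\le0$ are convex in $d$ and hold at the vertices. Finally, (2.6) follows from $ud_1=x^Td+\kappa y^2$ and $x^Td=(q-p)/2$. □

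The next lemma identifies $(\mu y)^{1/3}$ as the length of step along the circle that the merit function allows.

**Lemma 2.2.** *An accepted step satisfies*

$$\kappa y\le C(\mu y)^{1/3}. \tag{2.7}$$

*If a trial step is rejected, then*

$$\|d\|\ge cD\quad\text{and}\quad p\le C(\mu y)^{2/3},\qquad\text{where } D=\sqrt\mu+(\mu y)^{1/3}. \tag{2.8}$$

**Proof.** By (2.5), $x^Td\le0$. Direct calculation gives

$$g^Td=(p-\mu/u^2)\,x^Td-(\omega+\mu/u^2)\,\kappa y^2. \tag{2.9}$$

The function $\psi-\frac14p^2$ is convex with gradient $g-px$, so

$$\psi(x+d)-\psi(x)\ge\tfrac14\left((p^+)^2-p^2\right)-C\mu\kappa y^2 .$$

Since $p^+\ge(\kappa y)^2$, acceptance implies $(\kappa y)^4\le p^2+C\mu y(\kappa y)$. Thus $\kappa y\le C(\sqrt p+(\mu y)^{1/3})$, which proves (2.7) when $p\le(\mu y)^{2/3}$. For larger $p$, (2.7) follows from $\kappa y\le C\mu y/p$.

For the second statement, the inequality $d^Tr\le0$ and (2.9) give

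$$\mathrm{pred}\ge\tfrac12d^THd\ge(x^Td)^2+\tfrac12p\|d\|^2,\qquad \mathrm{pred}\ge-\tfrac12g^Td\ge c\mu\kappa y^2. \tag{2.10}$$

Expanding $\psi(x+d)$, we find

$$
\begin{aligned}
\mathrm{pred}-\mathrm{ared}&=(x^Td)\|d\|^2+\tfrac14\|d\|^4+\mu\left[\frac{d_1}{u}-\ln\left(1+\frac{d_1}{u}\right)\right]-\tfrac12wd_1^2\\
&\le\tfrac14\|d\|^4+\mu d_1^2 .
\end{aligned}
$$

Moreover, $\mu d_1^2\le C\mu\left((x^Td)^2+h^2\|d\|^2\right)\le Ch^2\,\mathrm{pred}$. A rejected step has $\mathrm{pred}-\mathrm{ared}>(1-\xi)\,\mathrm{pred}$, and hence $\mathrm{pred}\le C\|d\|^4$. By (2.10),

$$|x^Td|\le C\|d\|^2,\qquad p\le C\|d\|^2,\qquad\mu\kappa y^2\le C\|d\|^4 .$$

Since $\|d\|=O(h)$, the first inequality and (2.6) give $\|d\|\le C\kappa y$. The third then gives $\|d\|^3\ge c\mu y$, and the second gives $\|d\|^2\ge c\mu$. Finally, $p\le C(\kappa y)^2\le C(\mu y/p)^2$, which is the bound on $p$. □

In particular, only finitely many trial steps can be rejected at any one point.

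## 3. Solving One Barrier Problem

We call an accepted step *full* if it equals the target, and *short* otherwise. A step *passes* if (1.1) holds at its endpoint.

**Lemma 3.1.** *Suppose that Assumptions A hold. Whatever the CG tolerances, (2.1) holds at every point where a step is computed, and problem $k$ starts with $p\asymp\mu_{k-1}$. Moreover:*

*(a) a short step has $\kappa y\ge cD$;*

*(b) every accepted step has $p^+\le CD^2$;*

*(c) a step that passes has $\|d\|\le C\sqrt\mu$;*

*(d) if the target has length at most $c\sqrt\mu$, and in particular if it is $d^C$, then the step is full and passes.*

**Proof.** We use induction on the steps, assuming (2.1) up to the current point. By (2.5), $D$ has been nonincreasing.

In the trust region method, (2.8) and the condition on the initial radius give $\Delta\ge cD$. In the line search method, a short step is at least $\beta_1$ times as long as a rejected one. In both cases a short step has $\|d\|\ge cD$. Since $p\le\sqrt h\,D$, part (a) follows from (2.6).

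Because $\|d^C\|_S\le C\sqrt{h\mu}<\Delta$, a trust region step lies on the segment from $d^C$ to $d^N$. It therefore has $q\le2\mu$, as does a full line search step. A short line search step has $q\le p\le CD^2$ by (2.8). In all cases $\|d\|\le CD$ by (2.6) and (2.7). This proves (b), and shows that

$$p^+\ge(1-Ch)\mu,\qquad (p^+)^2\le C\left(\mu^2+(\mu y)^{4/3}\right)\le Ch^2\mu\le h\mu .$$

By (1.3), $R_\mu(x+d)=|p^+-\mu|/\sqrt2+O(hp^+)$. So the step passes if $p^+\le(1+\theta)\mu$, and it passes only if $p^+\le(1+2\theta)\mu$. The second fact and (2.2) give (c).

A short step has smaller scaled norm than its target. By (a), a target of length at most $c\sqrt\mu$, with $c$ small, is therefore taken in full. Then $p^+\le(1+Ch+c^2)\mu\le(1+\theta)\mu$, which proves (d).

If the step does not pass, then $p^+>(1+\theta)\mu$, and (2.1) holds at the new point. If it passes, then $\sqrt\gamma\,\mu\le p^+\le(1+2\theta)\mu$. Thus each problem $k$, including the first, starts with $\sqrt\gamma\,\mu_{k-1}\le p\le C\mu_{k-1}$. Assumption A-2 then gives (2.1) with $\mu=\mu_k$. □

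We measure the error by $R_0(x)$, the smallest KKT residual over all multipliers. By (1.3), $R_0(x)\asymp p$ along the run. Hence the iterates generated in problem $k$ satisfy

$$c\mu_k\le R_0(x)\le C\sqrt{\mu_k},\qquad R_0(x_k)\asymp\mu_k. \tag{3.1}$$

When $\omega=0$, this error has the same order as the distance to the solution set.

By a *later* step we mean any step of a barrier problem other than its first.

**Lemma 3.2.** *Suppose that Assumptions A hold. A later step with target $d^N$ satisfies*

$$\kappa y\ge c\min\{y,(\mu y)^{1/3}\}. \tag{3.2}$$

*A later step that does not pass satisfies $\kappa y\ge c(\mu y)^{1/3}$. Furthermore, for $j<k$,*

$$N_k\le2+C\left(y_{k-1}^2/\mu_k\right)^{1/3}, \tag{3.3}$$

$$y_j^{2/3}-y_k^{2/3}\le C\sum_{i=j+1}^kN_i\,\mu_i^{1/3}. \tag{3.4}$$

**Proof.** By (2.5), a step reduces $y$ by at most a constant factor. Lemma 3.1(b) therefore shows that a later step starts with $p\le CD^2$. If it is a full Newton step, then $\kappa y\ge c\mu y/D^2$, which gives (3.2). If it is short, we use Lemma 3.1(a).

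If the step does not pass, Lemma 3.1(d) shows that its target is $d^N$ and that $c\sqrt\mu\le\|d^N\|\le C(p+y)$. Hence $y\ge c\sqrt\mu$, and (3.2) becomes $\kappa y\ge c(\mu y)^{1/3}$.

Any step decreases $y^{2/3}$ by an amount between $\frac23\kappa y^{2/3}$ and $\kappa y^{2/3}$. By (2.7) this amount is at most $C\mu^{1/3}$, which gives (3.4). For a later step that does not pass it is at least $c\mu^{1/3}$, which gives (3.3). □

Summing (3.3), we obtain for all tolerances

$$n_k\le C\mu_k^{-1/3}. \tag{3.5}$$

We now determine when a barrier problem needs more than one step, and where it then ends. Let $\eta_k\mu_k$ be the tolerance at the first step of problem $k$, and define

$$\sigma_k=\frac{\mu_k}{\mu_{k-1}},\qquad a_k=\eta_k+\frac{\mu_{k-1}}{\sqrt{\mu_k}},\qquad 
b_k=\begin{cases}\sqrt{\mu_k}+\eta_k&\text{for a fixed tolerance,}\\ \sqrt{\mu_k}&\text{for Strategy 3.}\end{cases}$$

Note that $b_k\le a_k$.

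**Theorem 3.3.** *Suppose that Assumptions A hold, and that either the tolerance is fixed or Strategy 3 is used with $\alpha>1/2$.*

*(a) If $y_{k-1}\le ca_k$, then $N_k=1$. If $y_{k-1}\le c\eta_k$, then also $y_k\ge(1-C\mu_{k-1})y_{k-1}$.*

*(b) If $N_k=1$, then $y_{k-1}\le Ca_k$ and $y_k\ge\max\{c,1-C\sigma_k\}\,y_{k-1}$.*

*(c) If $N_k\ge2$, then $y_k\asymp b_k$.*

*In particular, $y_k\le Ca_k$ for all $k\ge1$.*

**Proof.** Write $\mu=\mu_k$. At the first step $p\asymp\mu_{k-1}$, so $d^N$ has $\kappa\asymp\sigma_k$.

(a) If $y\le c\eta_k$, the target is $d^C$ by (2.4), and $\kappa\le C\mu_{k-1}$. If $y\le c\mu_{k-1}/\sqrt\mu$, then

$$\|d^N\|\le C(p+\sigma_ky)\le C(\sqrt h+c)\sqrt\mu .$$

For small $c$, Lemma 3.1(d) applies in both cases.

(b) The step has $\kappa y\le C\sqrt\mu$ by Lemma 3.1(c). If it is a full Newton step, this gives $y\le C\mu_{k-1}/\sqrt\mu$. If it is short, then $D\le C\sqrt\mu$, so $y\le C\sqrt\mu$. If it is $d^C$, then $y\le C\eta_k$ by (2.4). The lower bound on $y_k$ follows from (2.5).

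(c) The last step is a later step that passes. If its target is $d^N$, then (3.2) and Lemma 3.1(c) show that it starts with $y\le C\sqrt\mu$. If its target is $d^C$ and the tolerance is fixed, then $y\le C\eta_k$. If its target is $d^C$ under Strategy 3, we use $R_\mu(x)\asymp p\le CD^2$ to obtain

$$\mu y\le Cp^{1+\alpha}\le C\mu^{1+\alpha}+C(\mu y)^{2(1+\alpha)/3}.$$

Since $\alpha>1/2$ and $\mu y\le h^3$, the last term is at most $\mu y/2$. Thus $y\le C\mu^\alpha\le C\sqrt\mu$. In every case $y_k\le Cb_k$.

Conversely, any step that starts with $y\le cb_k$ passes if $c$ is small. Indeed, either $y\le2c\sqrt\mu$, and the target has length at most $C(\sqrt h+c)\sqrt\mu$, or the tolerance is fixed with $y\le2c\eta_k$, and the target is $d^C$. The next to last step did not pass, so it started with $y>cb_k$. Applying (2.5) to the last two steps gives $y_k\ge cb_k$, with a smaller $c$. □

## 4. The Three Strategies

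Assumptions A are in force from now on. We begin with a linear decrease of the barrier parameter, and put

$$W_k=\left(\eta_k^2/\mu_k\right)^{1/3}.$$

**Lemma 4.1.** *Suppose that $\mu_k=\gamma\mu_{k-1}$, that the tolerance is fixed, and that $\eta_k$ is nonincreasing. Then for $k\ge1$,*

$$c\min\{y_0,\eta_k\}\le y_k\le C(\eta_k+\sqrt{\mu_k}),\qquad N_{k+1}\le C(1+W_k).$$

**Proof.** Here $a_k\asymp\eta_k+\sqrt{\mu_k}$, so the upper bounds follow from Theorem 3.3 and (3.3).

Let $j\le k$ be the last index for which $y_{j-1}>c\eta_j$, with $c$ as in Theorem 3.3(a). Parts (b) and (c) of that theorem give $y_j\ge c'\eta_j\ge c'\eta_k$ for a constant $c'>0$. If there is no such index, put $j=0$. In either case part (a) gives

$$y_k\ge y_j\prod_{i=j+1}^k(1-C\mu_{i-1})\ge y_j/2 . \qquad\square$$

**Theorem 4.2.** *Under Strategy 1, for large $k$,*

$$n_k\asymp\mu_k^{-(1-2\alpha)/3}\quad\text{if }\alpha<\tfrac12,\qquad n_k\asymp\log(1/\mu_k)\quad\text{if }\alpha\ge\tfrac12 .$$

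**Proof.** We have $\eta_k=M_1\gamma^{-1-\alpha}\mu_k^\alpha$, so $W_k\asymp\mu_k^{-(1-2\alpha)/3}$. Summing the bound on $N_{k+1}$ in Lemma 4.1 gives both upper bounds. Since $n_k\ge k$, this settles the case $\alpha\ge1/2$.

If $\alpha<1/2$, the lemma gives $y_k\asymp\mu_k^\alpha$. Hence there is a fixed integer $l$ such that $y_k\le y_{k-l}/2$ for large $k$. By (3.4),

$$n_k\ge c\left(y_{k-l}^2/\mu_{k-l}\right)^{1/3}\ge c\mu_k^{-(1-2\alpha)/3}. \qquad\square$$

We turn to Strategies 2 and 3. At $x_{k-1}$ we have $p\asymp\mu_{k-1}$ and $\lambda=O(p)$, so $\|F(z)\|\asymp\mu_{k-1}$. Both strategies therefore satisfy

$$\mu_k\asymp\mu_{k-1}^{1+\delta},\qquad\eta_k\asymp\mu_{k-1}^{\alpha-\delta}. \tag{4.1}$$

The first relation also verifies Assumption A-2, by induction, when $\mu_0$ is small.

For Strategy 3 the favorable range of $\alpha$ is the opposite of that in Theorem 4.2.

**Theorem 4.3.** *Under Strategy 3 with $\alpha<1/2$, we have $N_k\le3$ for all $k$. If $\omega=0$, the errors converge to zero R-superlinearly.*

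**Proof.** Suppose that the second step of a barrier problem does not pass. By Lemma 3.2 and (2.2), the third step starts with $p\ge c(\mu y)^{2/3}$. Its tolerance is then at least $c(\mu y)^{2(1+\alpha)/3}$. The exponent is less than 1 and $\mu y\le h^3$, so this exceeds the residual $O(\mu y)$ of $d^C$. The target is therefore $d^C$, and the step passes. The rate follows from (3.1) and (4.1). □

For the remaining cases we define

$$\nu=\min\left\{\alpha-\delta,\frac{1-\delta}2\right\},\qquad
\zeta=\begin{cases}\min\left\{\dfrac{\alpha-\delta}{1+\delta},\dfrac12\right\}&\text{for Strategy 2,}\\[2mm] \dfrac12&\text{for Strategy 3,}\end{cases}$$

so that $a_k\asymp\mu_{k-1}^\nu$ and $b_k\asymp\mu_k^\zeta$. Let $m$ be the least positive integer such that

$$\nu(1+\delta)^{m-1}\ge\zeta, \tag{4.2}$$

and put

$$E_i=\frac13\left(1-\frac{2\zeta}{(1+\delta)^i}\right)>0,\qquad i\ge1 .$$

We call an index $k$ *long* if $N_k\ge2$.

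**Theorem 4.4.** *Consider Strategy 2 with any $\alpha>\delta$, or Strategy 3 with $\alpha>\max\{\delta,1/2\}$. If (4.2) is strict, then from some point on exactly every $m$-th index is long, and at these indices*

$$N_k\asymp\mu_k^{-E_m}.$$

*If (4.2) is an equality, then from some point on long indices recur with gaps $m$ or $m+1$, and $N_k\asymp\mu_k^{-E_i}$ after a gap $i$.*

**Proof.** Let $j$ be zero or a long index, and suppose that none of $j+1,\dots,k$ is long. By (4.1), $\sum\sigma_i\le C$. Theorem 3.3(b) then gives

$$y_k\asymp y_j,\qquad y_k\le Ca_k\le C\gamma^{\nu(k-1)}. \tag{4.3}$$

Either $j=0$ or $y_j\asymp\mu_j^\zeta$, so $y_j$ has a positive lower bound that depends only on $j$ and the starting data. Thus (4.3) bounds $k$ in terms of $j$, independently of $\omega$. Long indices therefore keep occurring, and it suffices to study what follows a large long index $j$.

For such an index, and for $1\le i\le m+1$,

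$$y_j\asymp\mu_j^\zeta,\qquad a_{j+i}\asymp\mu_j^{\nu(1+\delta)^{i-1}}.$$

If $i<m$, then $y_j/a_{j+i}$ tends to zero as $j$ grows, so $j+i$ is not long by Theorem 3.3(a). If $\nu(1+\delta)^{i-1}>\zeta$, this ratio tends to infinity, and (4.3) shows that one of $j+1,\dots,j+i$ is long. This proves the statements about the gaps.

Let $k=j+i$ be the next long index. Then $y_{k-1}\asymp\mu_j^\zeta$ and $y_k\asymp\mu_k^\zeta$, so $y_k\le y_{k-1}/2$ for large $j$. Now (3.3) and (3.4) give

$$N_k\asymp\left(\mu_j^{2\zeta}/\mu_k\right)^{1/3}\asymp\mu_k^{-E_i}. \qquad\square$$

For example, take $\delta=1/2$ and $\alpha=1$. Eventually every second barrier problem under Strategy 2, and every third under Strategy 3, takes of order $\mu_k^{-19/81}$ steps. The others take one step.

We can now bound the work in terms of the accuracy and the condition number.

**Corollary 4.5.** *Let $\chi=(1-2\alpha)/3$ for Strategy 1 with $\alpha<1/2$, and let $\chi=E_m/(1+\delta)^{m+1}$ in the cases of Theorem 4.4. For every sufficiently small $\epsilon>0$ and every $\omega\in[0,\epsilon]$, at least $c\epsilon^{-\chi}$ steps are needed to reach $R_0(x)\le\epsilon$. In particular, on the regular problem (1.2) with $\omega=1/M$ and $M$ large, at least $cM^\chi$ steps are needed to reach any accuracy $\epsilon\le1/M$.*

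**Proof.** Let $c_0\le1$ be a valid lower constant in (3.1), and let $k$ be the largest index with $c_0\mu_k>\epsilon$. Then $\mu_k>\omega$, more than $n_k$ steps are needed, and $\mu_{k+1}\le\epsilon/c_0$. For Strategy 1 we apply Theorem 4.2. In the other cases there is a long index $j\in[k-m,k]$. By (4.1) it satisfies $\mu_j^{(1+\delta)^{m+1}}\le C\epsilon$, and Theorem 4.4 gives $n_k\ge N_j\ge c\mu_j^{-E_m}$. □

For Strategies 1 and 2, $\chi\to1/3$ as $\alpha\to0$. Thus the exponent in (3.5) cannot be reduced.

## 5. Other Choices of the Parameters

In this section $\omega=0$ and the tolerance is fixed. The condition used in [4, (5.6)] to solve each barrier problem in one step is, in our notation,

$$\mu_{k-1}^2/\mu_k+\eta_k\to0. \tag{5.1}$$

We ask whether sequences other than powers can meet this condition and avoid the slow convergence. By (3.1), R-linear convergence of the errors requires

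$$n_k=O(\log(1/\mu_k)). \tag{5.2}$$

For a linear decrease there is an exact criterion. It says that the tolerance must be $O(\mu^{3/2})$ in an averaged sense.

**Theorem 5.1.** *Suppose that $\mu_k=\gamma\mu_{k-1}$, and that $\eta_k$ is nonincreasing and tends to zero. The errors converge R-linearly if and only if $W_1+\dots+W_k=O(k)$.*

**Proof.** If the sum is $O(k)$, then $n_k=O(k)$ by Lemma 4.1, and (3.1) gives R-linear convergence.

Conversely, suppose that $n_k=O(k)$. By Lemma 4.1, $y_k\to0$ and $y_j\ge c\eta_j$ for large $j$. Letting $k\to\infty$ in (3.4), we obtain for large $j$

$$W_j\le C\sum_{i>j}N_i\,\gamma^{(i-j)/3}.$$

Summing over $j\le k$ gives

$$\sum_{j\le k}W_j\le O(1)+Cn_k+C\sum_{i>k}n_i\,\gamma^{(i-k)/3}=O(k). \qquad\square$$

For a superlinear decrease no choice satisfying (5.1) succeeds, even if $\mu_k$ and $\eta_k$ are selected adaptively.

**Theorem 5.2.** *If (5.1) holds and $\mu_k/\mu_{k-1}\to0$, then the errors do not converge R-linearly.*

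**Proof.** By (5.1), $a_k\to0$, so $y_k\to0$. Theorem 3.3 also gives

$$\frac{y_k}{\sqrt{\mu_k}}\ge c\min\left\{\sigma_k^{-1/2}\frac{y_{k-1}}{\sqrt{\mu_{k-1}}},\;1\right\}.$$

Since $\sigma_k\to0$, it follows that $y_j\ge c\sqrt{\mu_j}$ for all $j\ge j_0$, for some $j_0$.

Put $L_k=\frac13\ln(1/\mu_k)$ and $\ell_k=L_k-L_{k-1}$. Then $\ell_k\ge\frac13\ln(1/\gamma)$ and $\ell_k\to\infty$. By (3.4),

$$c\le\sum_{k>j}N_k\,e^{L_j-L_k},\qquad j\ge j_0 .$$

We multiply by $\ell_{j+1}$ and sum over $j_0\le j<K$ to obtain

$$c\,(L_K-L_{j_0})\le\sum_{k\le K}N_kB_k+B_K\sum_{k>K}N_k\,e^{L_K-L_k}, \tag{5.3}$$

where

$$B_k=\sum_{i=1}^k\ell_ie^{-\ell_i}e^{L_i-L_k}\le\sum_{i=1}^k\ell_ie^{-\ell_i}\gamma^{(k-i)/3}\to0 .$$

Suppose that (5.2) holds, so that $N_k\le n_k=O(L_k)$. The first sum in (5.3) is then $o(L_K)$. Writing $L_k=L_K+(L_k-L_K)$ and using the lower bound on $\ell_k$, we see that the sum over $k>K$ is $O(L_K)$. The whole right side of (5.3) is therefore $o(L_K)$, which is a contradiction. □

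The requirement $\eta_k\to0$ is essential here. Suppose that we keep the barrier update of Strategy 2 but use the looser rule $\|r\|\le\mu_k$, which [4] attributes to the original implementation. Then $\eta_k=1$, Theorem 3.3(a) gives $N_k=1$ for all $k$, and the errors converge superlinearly. On this example, therefore, it is the tightening of the tolerance that destroys the superlinear rate it was introduced to secure.

## 6. Final Remarks

We have shown that second order sufficiency cannot be replaced by quadratic growth in the rate statements for the three strategies of [4]. On regular problems, the number of steps taken before those rates appear can be a power of the condition number. Among the superlinear strategies, only Strategy 3 with $\alpha\le1/2$ can escape these lower bounds. Since it requires $\delta<\alpha$, the order $1+\delta$ of its barrier update must then be below $3/2$, rather than below 2.

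Our upper bounds concern problem (1.2) only, and for $\omega>0$ they stop when $\mu$ falls below $\omega$. We have not settled Strategy 3 at $\alpha=1/2$. The analysis does not cover nonmonotone acceptance rules or regularized Newton systems. It would be useful to know whether Theorem 4.3 extends to general problems with quadratic growth, particularly those with active constraints.
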